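\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Gg}{\mathcal{G}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{Continuous-time persuasion by secret calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In persuasion by filtering, a Receiver controls a hidden linear state and observes it through a linear device chosen by a Sender. We ask what the Sender gains if the gain and the offset of the device follow an exogenous finite-state Markov chain which the Receiver does not observe. Such a device is affine in the current state, stores nothing about its past and never reacts to it. We prove that, on a finite horizon, a scalar affine device with secret exogenous coefficients can imitate any history-dependent disclosure rule based on finitely many quantised readings. The Receiver learns what the rule reports and nothing more, up to an arbitrarily small error, uniformly over controls of bounded expected energy. We then solve the ergodic game with a stable state, a control matrix of full column rank, a linear-quadratic Receiver and no device cost. Markov devices approximately implement every stabilising Lipschitz feedback that the Receiver strictly prefers to having no information. For a convex quadratic Sender, they achieve the same optimal cost as arbitrary information structures. In the smart meter model, they can shift average consumption, or reduce its variance below the full-information level, by explicit amounts. The devices we construct have very many states and very large gains.
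\end{abstract}

\section{Introduction}

Households and firms regulate quantities that they know only through an instrument supplied by somebody else. A supplier who can program the instrument freely has an obvious lever: she can record what the user does and blank the display when she disapproves. A regulator who wants to remove this lever might require the instrument to be linear, to keep no record of the user, and to have settings that evolve independently of him. We show that, when instruments are free and their settings can be kept secret, these three requirements together remove nothing.

Our starting point is the model of A\"id, Bonesini, Callegaro and Campi \cite{ABCC}. A Receiver (he) controls a hidden linear state $X$ with an ergodic quadratic criterion. He observes the message $\D M_t=bX_t\,\D t+\sigma\,\D B_t$, whose coefficients are fixed by a Sender (she). The separation principle limits what she can do. In their smart meter application, average consumption does not depend on the device, and its variance stays above the full-information level. In their conclusion, they suggest letting the characteristics of the device follow a finite-state Markov chain. If the chain is exogenous and visible, separation still holds. Our question is: \emph{what can the Sender achieve if she announces the law of the chain but not its path?}

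\medskip

We allow the chain to drive the gain and an offset, which together we call the \emph{calibration}. One might expect an unknown calibration to act as additional noise. It can instead act as an encryption key. The message at each instant is scrambled, and which parts of it can be unscrambled later depends on the states visited in the meantime. The memory that the device lacks is thus held in the Receiver's own record of the message.

In the first place, we prove an imitation theorem (Theorem~\ref{th:imit}). Take any rule that reads the state at finitely many positive dates, with finite precision, and issues reports that depend on the whole history of readings. An affine device with a secret exogenous calibration discloses these reports and nothing else, up to a total variation error at most $\varepsilon$ times the energy of the Receiver's control and initial state, plus $\varepsilon$. This holds in every dimension, with a scalar message, and involves no assumption on preferences. The Receiver is Bayesian, knows the design, and has unlimited computing power.

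In the second place, we solve the ergodic game for a stable state, a control matrix of full column rank and free devices. Markov devices approximately implement every stabilising Lipschitz feedback that the Receiver strictly prefers to having no information. No information structure implements one that he finds strictly worse (Theorem~\ref{th:impl}). For a convex quadratic Sender this gives the value of the game in terms of Riccati equations, and shows that no nonlinear or adaptive device does better (Corollary~\ref{cor:value}).

Finally, we apply this to smart meters. Let $\bar\sigma$ and $\underline\sigma$ be the standard deviations of consumption with no information and with full information. A secretly calibrated meter can shift average consumption by any amount below $\bar\sigma-\underline\sigma^2/\bar\sigma$. It can alternatively bring the standard deviation arbitrarily close to $\underline\sigma^2/\bar\sigma$.

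\paragraph{Literature review.}
Persuasion with commitment goes back to \cite{KG}, and its dynamic version to \cite{Ely,RSV}. That future information can reward a forward-looking Receiver is shown in \cite{Ball,ZMRT}, and trigger policies appear in \cite{LL}. In these works the Sender conditions her disclosures on what the Receiver has done. The rule that we imitate in Section~\ref{sec:rec} is a continuous-time version of Radner's review strategies \cite{Rad}, and we claim no novelty for that idea. Our contribution is that no conditioning, memory or nonlinearity is needed to carry it out. A general theory in which the control is a filtration is developed in \cite{GZ}.

In control theory, the influence of the control on the quality of information is called the dual effect \cite{BT}. Recent work measures it for given bilinear sensors \cite{Sat,May}. We choose the sensor in order to exploit it, and determine how far it can go.

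Our main tools come from cryptography. Lemma~\ref{lem:table} is a variant of the table constructions for private simultaneous messages of Feige, Kilian and Naor \cite{FKN}. Lemma~\ref{lem:flash} is an affine randomised encoding in the sense of Applebaum, Ishai and Kushilevitz \cite{AIK}, built with a masking identity in the style of Beaver \cite{Bea}. We adapt these ideas to a real-valued state that is observed in white noise and that the observer moves while it is being encoded. In persuasion, secret sharing has been used to keep several receivers from reading each other's signals \cite{BTXZ}. We know of no earlier universality result for linear sensors with exogenous coefficients.

\paragraph{Paper's roadmap.}
Section~\ref{sec:app} presents the application. Section~\ref{sec:theory} contains the model, the imitation theorem and the solution of the game. Section~\ref{sec:res} solves the application and Section~\ref{sec:conc} concludes.

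\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean norm and $d_{TV}$ for the total variation distance between laws, with values in $[0,1]$. For a process $Y$ we set $\langle Y\rangle_t:=t^{-1}\EE\int_0^tY_s\,\D s$. The symbol $o(1)$ refers to $t\to\infty$.

\section{Application: smart meters with a secret calibration}\label{sec:app}

In the representative consumer model of \cite[Section 2.1]{ABCC}, consumption follows
\[
\D X_t=\big(-\kappa(X_t-\ell)+v_t\big)\D t+\D W_t,\qquad \kappa>0.
\]
Up to a constant, the consumer's discomfort, bill and effort add up to $F_2x^2+F_1x+v^2/(2\gamma)$, with $F_2,\gamma>0$. Set
\[
\beta:=\sqrt{\kappa^2+2\gamma F_2},\qquad m_\infty:=\frac{\kappa^2\ell-\gamma F_1}{\beta^2},\qquad \bar\sigma^2:=\frac1{2\kappa},\qquad \underline\sigma^2:=\frac1{2\beta}.
\]
With any constant meter, long-run consumption has mean $m_\infty$ and a standard deviation between $\underline\sigma$ and $\bar\sigma$ \cite[Section 4.1]{ABCC}. Up to a constant, the producer's cost net of revenue can be written as
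\begin{equation}\label{eq:prod}
g(x)=k(x-m_\infty)^2+k'(x-m_\infty).
\end{equation}
Here $k$ is the pricing imperfection of \cite{ABCC}, which we take nonnegative. The term $k'$ plays no role for constant meters. In particular, they have no value when $k=0$.

We now let the producer install a meter whose calibration is changed from time to time by an internal random generator. She publishes how the generator works, but not its draws. The solution is given in Section~\ref{sec:res}.

\section{Ergodic persuasion game with a switching device}\label{sec:theory}

Let $W$ and $B$ be independent Brownian motions of dimensions $d$ and $1$. The state follows
\begin{equation}\label{eq:X}
\D X_t=\mu(X_t,v_t)\,\D t+\D W_t,\qquad \mu(x,v):=A_{\rm x}x+B_{\rm x}v+c_{\rm x},\qquad X_0=x_0.
\end{equation}
The Receiver minimises $J^{\rm R}(v):=\limsup_t\langle f(X,v)\rangle_t$, where
\[
f(x,v)=x^\top F_2x+F_1^\top x+v^\top C_2v+C_1^\top v.
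\]
The Sender minimises $J^{\rm S}(v):=\limsup_t\langle g(X,v)\rangle_t$. Devices are free. All controls are required to satisfy
\begin{equation}\label{eq:adm}
\EE\int_0^t|v_s|^2\D s<\infty\quad\text{for all }t,\qquad \EE|X_t|^2/t\to0.
\end{equation}

\begin{definition}
A \emph{Markov device} consists of a finite-state Markov chain $\theta$, independent of $(W,B)$, and of maps $b,c,\sigma$ with values in $\RR^{1\times d}$, $\RR$ and $(0,\infty)$. It generates the message
\[
\D M_t=\big(b(\theta_t)X_t+c(\theta_t)\big)\D t+\sigma(\theta_t)\,\D B_t,\qquad M_0=0.
\]
Following \cite{ABCC}, a control is admissible if it satisfies \eqref{eq:adm} and is progressively measurable both for the filtration of $(W,B,\theta)$ and for that of $M$.
\end{definition}

To compare with all other ways of informing the Receiver, we call \emph{information structure} any set of controls that satisfy \eqref{eq:adm}, are progressively measurable for a filtration in which $W$ is a Brownian motion, and include the bounded deterministic controls satisfying \eqref{eq:adm}. An \emph{$\varepsilon$-best response} is a control in this set that minimises $J^{\rm R}$ up to $\varepsilon$.

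\begin{assumption}\label{ass}
$A_{\rm x}$ is Hurwitz stable, $B_{\rm x}$ has full column rank, $F_2\ge0$ and $C_2>0$.
\end{assumption}

Section~\ref{sec:imit} does not use this assumption. It is in force afterwards.

\subsection{What a secret calibration can disclose}\label{sec:imit}

We first describe the target: anything that a digital meter with memory could be programmed to do on a finite horizon.

\begin{definition}
A \emph{protocol} consists of finite sets $\mathcal A,\mathcal S$, a Borel map $\mathsf q:\RR^d\to\mathcal A$, and possibly random maps $\Phi_j:\mathcal A^j\to\mathcal S$, $j\le N$. When run at dates $t_1<\dots<t_N$, it reads $a_j:=\mathsf q(X_{t_j})$ and delivers the report $s_j:=\Phi_j(a_1,\dots,a_j)$ at time $t_j$.
\end{definition}

The imitating device works by short flashes. A \emph{key} is a random family $h=(h_{j,i})_{j\le N,i\le n}$ of affine functions $\RR^d\to\RR$, taking finitely many values. A \emph{$\delta$-schedule} is a deterministic family of $N$ successive disjoint intervals, called \emph{flashes}. Flash $j$ starts at $t_j$ and is cut into $n$ consecutive \emph{slots} whose lengths $\delta_{j,i}$ lie in $[\delta/2,2\delta]$. The message is
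\begin{equation}\label{eq:flash}
\D M_t=\delta^{-1/2}h_{j,i}(X_t)\,\D t+\D B_t\ \text{ in slot }(j,i),\qquad \D M_t=\D B_t\ \text{ outside the flashes}.
\end{equation}

In this subsection $X_0$ may be random, and the Receiver may hold prior information $\iota$. The pair $(X_0,\iota)$, the pair $(\Phi,h)$ and the noise $(W,B)$ are independent. A control $v$ on $[0,\bar T]$ is progressively measurable both for the filtration generated by all these variables and for that of $(\iota,M)$. Its energy is measured by
\[
\Ee:=1+\EE|X_0|^2+\EE\int_0^{\bar T}|v_t|^2\D t.
\]

\begin{theorem}[Imitation theorem]\label{th:imit}
Fix a protocol, $0<t_*<\bar T$ and $\varepsilon>0$. There exist a key $h$, defined jointly with $\Phi$, and $\delta_0>0$ such that the following holds for every $\delta$-schedule in $[t_*,\bar T]$ with $\delta\le\delta_0$.
\begin{itemize}
\item[(a)] \emph{The reports can be read.} There are functions $\hat s_j$ of the slot lengths and of the message up to the end of flash $j$ such that, for every control,
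\[
\PP(\hat s_j\ne s_j\text{ for some }j)\le\varepsilon\Ee .
\]
\item[(b)] \emph{Nothing else can.} For every control $v$, there is a control $v'$ that uses only $\iota$, an independent randomisation and the reports delivered so far by the protocol, and whose state $X'$ satisfies
\[
d_{TV}\big((\Phi,\iota,X,v),(\Phi,\iota,X',v')\big)\le\varepsilon\Ee .
\]
\end{itemize}
\end{theorem}

The proof uses two lemmas. The first removes the memory of the protocol, and the second its nonlinearity.

\begin{lemma}\label{lem:table}
There are a finite set $\mathcal M$, maps $\mathsf d_j$ and probability kernels $k_j$ with the following property. For every deterministic $\Phi$, there are random maps $\omega_j:\mathcal A\to\mathcal M$ such that, for all $a\in\mathcal A^N$ and $m\in\mathcal M^N$,
\begin{gather}
\mathsf d_j\big(\omega_1(a_1),\dots,\omega_j(a_j)\big)=\Phi_j(a_{\le j}),\label{eq:dec}\\
\PP\big(\omega_j(a_j)=m_j\text{ for all }j\big)=\prod_{j=1}^Nk_j\big(m_j\mid m_{<j},\Phi_j(a_{\le j})\big).\label{eq:sim}
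\end{gather}
\end{lemma}

\begin{proof}
Regard $\mathcal A$ and $\mathcal S$ as cyclic groups, and draw $r$ uniformly in $\mathcal A^N$. Given $r$, and independently for each word $e\in\mathcal A^j$ with $j\le N$, draw \emph{shares} $z^e_1,\dots,z^e_j\in\mathcal S$ uniformly subject to
\[
z^e_1+\dots+z^e_j=\Phi_j(e-r_{\le j}).
\]
Let $\omega_i(a_i)$ consist of $\tilde a_i:=a_i+r_i$ and of the shares $z_i^e$ of all words $e$ of length at least $i$ with $e_i=\tilde a_i$.

Fix $a$. Then $\tilde a$ is uniform, and we condition on it. If $e$ is not a prefix of $\tilde a$, at least one of its shares is never displayed, so the displayed ones are independent and uniform. If $e=\tilde a_{\le j}$, all its shares are displayed by step $j$. Their sum is $\Phi_j(a_{\le j})$, which gives \eqref{eq:dec}, and the first $j-1$ of them are independent and uniform. Hence every entry of $\omega_j(a_j)$ is a fresh uniform variable, except one, which equals $\Phi_j(a_{\le j})$ minus a sum of entries displayed earlier. This rule defines $k_j$.
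\end{proof}

\begin{lemma}\label{lem:flash}
Let $\eta\in(0,1)$ and let $\mathcal K$ be a compact set such that $\mathsf q|_{\mathcal K}$ is continuous. There are an integer $n$, random vectors $(\xi_m)_{m\in\mathcal M}$ in $\RR^n$, a Borel map $\mathsf d:\RR^n\to\mathcal M$ and, for each $\omega:\mathcal A\to\mathcal M$, a random affine map $h^\omega:\RR^d\to\RR^n$ with finitely many values, with the following property. Let $x\in\mathcal K$ and $m=\omega(\mathsf q(x))$. Let $G$ be an independent centred Gaussian vector with independent coordinates of variances in $[1/2,2]$. Then
\[
d_{TV}\big(h^\omega(x)+G,\ \xi_m+G\big)\le\eta,\qquad \PP\big(\mathsf d(h^\omega(x)+G)\ne m\big)\le\eta .
\]
\end{lemma}

\begin{proof}
Identify $\mathcal M$ with a set of integers. We construct random polynomial maps $P=P^\omega$ with bounded coefficients, together with vectors $\xi_m$ and a deterministic polynomial $\Pi$ that do not depend on $\omega$, such that for $x\in\mathcal K$ and $m=\omega(\mathsf q(x))$,
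\begin{equation}\label{eq:inv}
|\Pi(P(x))-m|\le1/4\quad\text{a.s.},\qquad d_{TV}(P(x),\xi_m)\le\eta/2 .
\end{equation}
To start, choose a polynomial $p^\omega$ within $\eta/16$ of $\omega\circ\mathsf q$ on $\mathcal K$. Let $U$ be uniform on $[-1/8,1/8]$, and take $P=p^\omega+U$, $\xi_m=m+U$ and $\Pi$ the identity. Then \eqref{eq:inv} holds, with distance at most $\eta/4$.

Suppose that all the $P^\omega$ have degree at most $k\ge2$ and values in $\RR^n$. Draw independently a vector $\mathsf s$ uniform on $[-w,w]^d$ and a matrix $\mathsf r$ uniform on $[-w',w']^{n\times d}$. Write
\[
P(x)=P(-\mathsf s)+H(x)(x+\mathsf s),\qquad H(x):=\int_0^1DP\big(-\mathsf s+t(x+\mathsf s)\big)\D t,
\]
and define
\[
P'(x)=(y_1,y_2,y_3):=\big(x+\mathsf s,\ \ H(x)+\mathsf r,\ \ P(-\mathsf s)-\mathsf r(x+\mathsf s)\big).
\]
The map $P'$ has bounded coefficients and degree at most $k-1$, and $y_2y_1+y_3=P(x)$. So the first part of \eqref{eq:inv} holds with $\Pi'(y):=\Pi(y_2y_1+y_3)$.

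For fixed $w$, the matrix $H(x)$ is bounded on $\mathcal K$. Taking $w$ large and then $w'$ large, the conditional law of $(y_1,y_2)$ given $P$ is therefore as close as we like to the law of $(\mathsf s,\mathsf r)$, uniformly in $x\in\mathcal K$, $P$ and $\omega$. Since $y_3=P(x)-y_2y_1$, the distance from $P'(x)$ to $\xi'_m:=(\mathsf s,\mathsf r,\xi_m-\mathsf r\mathsf s)$ exceeds the previous distance by an arbitrarily small amount. After finitely many steps, \eqref{eq:inv} holds with $P$ affine.

Now multiply $P$ and $\xi_m$ by a large number $\Lambda$, and let $\mathsf d(y)$ be a point of $\mathcal M$ nearest to $\Pi(y/\Lambda)$. As $P(x)$ is bounded and $\Pi$ is continuous, $\mathsf d(\Lambda P(x)+G)=m$ with probability at least $1-\eta/2$ for large $\Lambda$. Finally, round the coefficients of $\Lambda P$ to a fine grid to obtain $h^\omega$. Thanks to $G$, this changes the law by at most $\eta/2$.
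\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:imit}]
\emph{Step 1: bounded energy.} Write $v$ as a non-anticipative functional of $(\iota,M)$, and switch it off when $\int_0^t|v|^2$ reaches $4/\varepsilon$. The probability that this happens, or that $|X_0|^2>4/\varepsilon$, is at most $\varepsilon(\Ee-1)/4$. It is thus enough to prove (a) and (b) with error $\varepsilon/2$, conditionally on $(X_0,\iota)$, when $|X_0|^2\le4/\varepsilon$ and $\int|v|^2\le4/\varepsilon$ along every path. The control $v'$ built below does not depend on the value of $X_0$. Put $\eta:=\min(\varepsilon,1)/(6N)$.

\emph{Step 2: the key.} Let $X^\circ$ be the uncontrolled state. For any adapted control with the above bound, Girsanov's theorem and the Cauchy--Schwarz inequality give
\[
\PP(X_t\in E)\le C_\varepsilon\,\PP(X^\circ_t\in E)^{1/2}\quad\text{for all Borel sets }E.
\]
The Gaussian laws of $X_t^\circ$, for $t\in[t_*,\bar T]$ and bounded $X_0$, are dominated by one finite measure. By Lusin's theorem there is a compact set $\mathcal K$, with $\mathsf q|_{\mathcal K}$ continuous, such that $\PP(X_t\notin\mathcal K)\le\eta$ for all these controls and dates.

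Given $\Phi$, draw $\omega=(\omega_j)$ as in Lemma~\ref{lem:table}. Given $(\Phi,\omega)$, draw the maps $h_j=(h_{j,i})_{i\le n}$ independently, with the laws of $h^{\omega_j}$ from Lemma~\ref{lem:flash}.

\emph{Step 3: freezing the state.} Consider the \emph{frozen} system, in which $h_{j,i}(X_t)$ is replaced in \eqref{eq:flash} by $h_{j,i}(X_{t_j})$, and the Receiver uses the same functional. Given $(\Phi,\omega,h,W)$, the drift of $M$ is a bounded non-anticipative functional of $M$ in both systems. By Girsanov's theorem, the relative entropy of the true law of $(\Phi,\omega,h,W,M)$ with respect to the frozen one is
\[
\frac1{2\delta}\sum_{j,i}\EE\int_{\text{slot }(j,i)}|h_{j,i}(X_t)-h_{j,i}(X_{t_j})|^2\D t\le C'\delta .
\]
Indeed, the energy bound gives $\EE|X_t-X_{t_j}|^2=O(t-t_j)$. The constant $C'$ depends on the key, but not on $\delta$, the schedule or the control. By Pinsker's inequality the two laws are within $\eta$ for $\delta\le\delta_0$.

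\emph{Step 4: reading a flash.} Let $Y_{j,i}$ be the increment of $M$ over slot $(j,i)$, multiplied by $\sqrt\delta/\delta_{j,i}$. In the frozen system,
\[
Y_j=h_j(X_{t_j})+G_j,
\]
where $G_j$ has independent Gaussian coordinates of variances $\delta/\delta_{j,i}\in[1/2,2]$. The rest of the path of $M$ consists of Brownian bridges and Brownian increments, independent of the $G_j$ and of $(\Phi,\omega,h,W)$.

Given $(\Phi,\omega,W)$, the pair $(h_j,G_j)$ is independent of the history before $t_j$, which determines $X_{t_j}$. Lemma~\ref{lem:flash} therefore applies at each flash. With probability at least $1-2N\eta$, we have $\mathsf d(Y_j)=m_j:=\omega_j(a_j)$ for all $j$. By \eqref{eq:dec}, this proves (a) with $\hat s_j:=\mathsf d_j(\mathsf d(Y_1),\dots,\mathsf d(Y_j))$.

Coupling flash by flash, the same lemma shows that the law of $(\Phi,W,M)$ in the frozen system is within $2N\eta$ of its law in a third system. In that system $Y_j=\xi^j_{m_j}+G_j$, where the $\xi^j$ are independent copies of $\xi$.

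\emph{Step 5: simulating the tables.} In the third system, condition on $\Phi$, $W$, the $\xi^j$, the $G_j$ and the rest of the noise in $M$. Each reading $a_j$ is then a deterministic function $a_j(m_{<j})$ of the earlier $m_i$. A given sequence $m$ occurs exactly when $\omega_j(a_j(m_{<j}))=m_j$ for all $j$. By \eqref{eq:sim}, applied to the fixed sequence $(a_j(m_{<j}))_j$, this has probability $\prod_jk_j(m_j\mid m_{<j},s_j)$.

The law of $(\Phi,W,M)$ is hence unchanged if $m_j$ is drawn at time $t_j$ from $k_j(\cdot\mid m_{<j},s_j)$. A Receiver facing the protocol can make this draw himself, build the path of $M$ from it with his own noise, and apply the functional of Step~1. This defines $v'$. The total error is at most $(2N+1)\eta\le\varepsilon/2$.
\end{proof}

\subsection{The Receiver's problem}\label{sec:rec}

Write $\|y\|^2:=y^\top C_2y$, and let $\mathcal L^v$ be the generator of \eqref{eq:X}. Under Assumption~\ref{ass}, the stabilising solution of the Riccati equation gives a quadratic function $V_0$, a constant $\zeta_0$ and an affine feedback $u_0$, with stable closed loop, such that
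\begin{equation}\label{eq:square}
\mathcal L^vV_0(x)+f(x,v)=\zeta_0+\|v-u_0(x)\|^2 .
\end{equation}
For a feedback $u$, put $e^u_t:=\|v_t-u(X_t)\|^2$, and write $e^0:=e^{u_0}$. By It\^o's formula and \eqref{eq:adm},
\[
J^{\rm R}(v)=\zeta_0+\limsup_t\langle e^0\rangle_t .
\]
Since the closed loop is stable, there is also a positive definite quadratic form $\Psi$ such that
\begin{equation}\label{eq:lyap}
\mathcal L^v\Psi(x)\le C\big(1+\|v-u_0(x)\|^2\big)-|x|^2 .
\end{equation}

Let $K$ be the linear part of $u_0$, and let $Z_t:=\int_0^te^{A_{\rm x}s}\D W_s$. The \emph{value of information} is
\[
D:=\EE\|KZ_\infty\|^2 .
\]
The deterministic control $v_t=u_0(\EE X_t)$ costs $\zeta_0+D$, and is available in every information structure.

We call a feedback $u$ \emph{stabilising} if it is Lipschitz and $x^\top\Gamma\mu(x,u(x))\le C-|x|^2$ for some matrix $\Gamma>0$ and some constant $C$. Affine feedbacks with stable closed loop are examples. The closed-loop diffusion $Y$ then satisfies $\sup_t\EE|Y_t|^p\le C_p(1+\EE|Y_0|^p)$ for all $p\ge2$. By \cite[Theorem 6.1]{MT}, it has a unique invariant law $\pi_u$, and
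\begin{equation}\label{eq:erg}
|\EE_x\phi(Y_t)-\pi_u(\phi)|\le Ce^{-c_0t}(1+|x|^2)\qquad\text{whenever }|\phi|\le1+|\cdot|^2,
\end{equation}
for some $c_0>0$. Following $u$ costs the Receiver $\zeta_0+D_u$, where $D_u:=\int\|u-u_0\|^2\D\pi_u$.

\begin{definition}
A class of information structures \emph{implements} $u$ if, for every $\varepsilon>0$, it contains a structure in which, for some $\varepsilon'>0$, all $\varepsilon'$-best responses satisfy $\limsup_t\langle e^u\rangle_t\le\varepsilon$.
\end{definition}

\begin{theorem}\label{th:impl}
Let Assumption~\ref{ass} hold and let $u$ be stabilising.
\begin{itemize}
\item[(i)] If $D_u<D$, then Markov devices implement $u$.
\item[(ii)] If $D_u>D$, then no class of information structures implements $u$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $\phi:=\|u-u_0\|^2$. We first prove (ii). If $u$ is implemented, there are controls and horizons tending to infinity along which $\langle e^u\rangle\to0$ and $\limsup\langle e^0\rangle\le D$. By \eqref{eq:lyap}, the mean occupation measures of $X$ are tight. By It\^o's formula, any limit point annihilates $\mathcal L^{u(\cdot)}\varphi$ for all $\varphi\in C_c^\infty$. It is therefore invariant by Echeverr\'ia's theorem \cite[Theorem 4.9.17]{EK}, and equals $\pi_u$. Lower semicontinuity and the triangle inequality give
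\[
\sqrt{D_u}\le\liminf\langle\phi(X)\rangle^{1/2}\le\liminf\big(\langle e^0\rangle^{1/2}+\langle e^u\rangle^{1/2}\big)\le\sqrt D .
\]

We turn to (i). Let $R$ be large and $T:=R^{10}$. Below, $C$ depends only on the model and on $u$. We build a device in which every $1/R$-best response satisfies $\limsup_t\langle e^u\rangle_t\le C/R$.

\medskip
\emph{Step 1: a score.} Set
\[
\psi:=2B_{\rm x}(B_{\rm x}^\top B_{\rm x})^{-1}C_2(u-u_0),\qquad \chi:=\phi-D_u-\psi^\top\mu(\cdot,u(\cdot)).
\]
Expanding $e^0=\|(v-u)+(u-u_0)\|^2$ shows that, for every control,
\begin{equation}\label{eq:score}
Q_t:=\int_0^t\chi(X)\,\D s+\int_0^t\psi(X)^\top\D X=\int_0^t(e^0-e^u-D_u)\,\D s+\int_0^t\psi(X)^\top\D W .
\end{equation}
The score $Q$ can be computed from the state alone. Keeping it from falling costs the Receiver $D_u+e^u$ per unit of time.

\medskip
\emph{Step 2: the protocol.} Fix a small $\eta\le1/T$, chosen in Step~4 as a function of $R$. Let $\Delta:=T/N\le\eta$ and $\eta'\le\eta$. Let $\mathsf q(x)$ be a blank symbol $\dagger$ if $|x|>R$, and otherwise a nearest point in a finite $\eta'$-net of that ball. Define
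\[
Q^{(j)}:=\sum_{i<j}\big[\chi(a_i)\Delta+\psi(a_i)^\top(a_{i+1}-a_i)\big].
\]
The protocol reports $s_j=a_j$ until the first $j$ such that $a_j=\dagger$ or $Q^{(j)}<-T/R$. From then on it reports $\dagger$.

Call dates $0=t_0<t_1<\dots<t_{N+1}=L$ \emph{regular} if $|t_{j+1}-t_j-\Delta|\le\eta'\Delta$ for all $j$. Then $T-1\le L\le T+3$. The \emph{alarm time} $\alpha$ is the date of the first blank report, or $L$ if there is none. We say that the run is \emph{accurate} if
\begin{itemize}
\item $X$ and $Q$ oscillate by at most $\eta$ on each subinterval of $[0,L]$ of length $3\Delta$;
\item $|Q^{(j)}-(Q_{t_j}-Q_{t_1})|\le\eta$ whenever $a_1,\dots,a_j\ne\dagger$.
\end{itemize}
For $N$ large and then $\eta'$ small, we have, for all regular dates and all adapted controls,
\begin{equation}\label{eq:acc}
\PP(\text{the run is not accurate})\le T^{-2}\Ee .
\end{equation}
Indeed, by Markov's inequality and stopping, it suffices to bound this probability by $T^{-2}/2$ when $|X_0|^2+\int|v|^2\le2T^2$. In that case the increments of $X$ and $Q$ over a time $t$ have fourth moments $O(t^2)$, uniformly in the control, and Kolmogorov's criterion gives the first property. By the Cauchy--Schwarz and Doob inequalities, the Riemann sums of the left-hand integrals in \eqref{eq:score} converge in probability, uniformly in time and in the control. For fixed $N$, replacing $X_{t_i}$ by $a_i$ and $t_{i+1}-t_i$ by $\Delta$ changes these sums by $O(\eta')$.

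\medskip
\emph{Step 3: the chain.} Apply Theorem~\ref{th:imit} to this protocol with $\varepsilon=T^{-2}$, $t_*=\Delta/2$ and $\bar T=T+3$. Take $\delta\le\delta_0$ with $n\delta\le\eta'\Delta/4$.

The chain runs in cycles. A cycle consists of $N+1$ pauses of mean length $\Delta$, separated by $N$ flashes of $n$ slots of mean length $\delta$. Each pause or slot is made of $n'$ successive exponential stages with equal means. A fresh key is drawn at the start of each cycle. The state $\theta$ is the current stage together with the current key, so it is a finite-state Markov chain.

Give $\sigma$ a different value in each stage, and choose $(b,c)$ so that $\D M/\sigma$ is given by \eqref{eq:flash}. The quadratic variation of $M$ reveals the stage, so the Receiver observes exactly the stage and the normalised message.

Call a cycle \emph{regular} if its dates are regular and its slots form a $\delta$-schedule. For $n'$ large, the law of large numbers and the renewal-reward theorem show that the long-run expected fraction of time spent in cycles that are irregular, or follow an irregular one, is at most $1/T$.

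For estimates within a cycle, we condition on all the jump times of the chain and count time from the start of the cycle. The keys remain independent. Theorem~\ref{th:imit} and \eqref{eq:acc} then apply to each regular cycle, with $\iota$ the earlier message and with the control extended by zero after $L$.

\medskip
\emph{Step 4: the cost of obeying.} Consider the following strategy. In each cycle, the Receiver plays $u(\hat s_j)$, where $j$ is the last completed flash and $u(\dagger):=0$. He plays $0$ before the end of the first flash and after time $T-R$. Then $|v|\le CR$, so $X$ stays within $CR$ of the uncontrolled state. The strategy is admissible, $\EE[(e^0_t)^2]\le CR^4$, and $\Ee\le CR^2T$.

Take a regular cycle that follows a regular cycle. The control has vanished for a time at least $R-1$, so the moments of the initial state are bounded independently of $R$. Let $Y$ be the closed-loop diffusion for $u$, with the same initial state and the same $W$. Outside an event of probability $CR^{-6}$, the run is accurate, all reports are decoded correctly, and for all $t\le T$,
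\begin{equation}\label{eq:good}
|Y_t|\le\frac R2,\qquad \Big|\int_0^t(\phi(Y)-D_u)\,\D s\Big|\le\frac T{8R},\qquad \Big|\int_0^t\1_{|X|\le R}\,\psi(X)^\top\D W\Big|\le\frac T{8R}.
\end{equation}
The first bound uses $\EE\sup_{t\le T}|Y_t|^{16}\le CT$, and the third uses Doob's inequality. For the second, \eqref{eq:erg} shows that $U(x):=\int_0^\infty(\EE_x\phi(Y_t)-D_u)\,\D t$ has at most quadratic growth. The process $U(Y_t)+\int_0^t(\phi(Y)-D_u)\,\D s$ is a martingale whose unit increments are bounded in $L^2$. Hence the supremum of the integral has second moment at most $CT$.

Suppose that all these properties hold, and consider times up to $\alpha\wedge(T-R)$. We have $|v-u(X)|\le C\eta$ after the first flash, and $|v-u(X)|\le CR$ during the time, at most $3\eta$, that precedes its end. Gronwall's lemma gives $|X-Y|\le Ce^{CT}R\eta$. We choose $\eta$ so that this is at most $1/T$. Then $|X|\le R$, and the time integrals of $e^u$ and $|e^0-\phi(Y)|$ are at most $CR$. By \eqref{eq:score} and \eqref{eq:good},
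\[
Q_t-Q_{t_1}\ge-\frac T{2R}-CR .
\]
For large $R$, accuracy then rules out an alarm before $T-R$. Consequently $\int_0^{T-R}e^0\le D_uT+CT/R$.

The end of the cycle contributes at most $CR^3$ to $\EE\int e^0$. The exceptional event contributes at most $CT(R^4R^{-6})^{1/2}=CT/R$. The remaining cycles contribute at most $CR^2/T$ per unit of time. So this strategy, and hence every $1/R$-best response, satisfies
\begin{equation}\label{eq:upper}
\langle e^0\rangle_t\le D_u+C/R+o(1).
\end{equation}

\medskip
\emph{Step 5: the cost before the alarm.} From now on $v$ is a $1/R$-best response. In a regular cycle, let $\tau$ be the first time in $[t_1,\alpha]$ at which $|X_t|\ge R+1$ or $Q_t-Q_{t_1}\le-T/R-1$, with $\tau:=\alpha$ if there is none. On an accurate run, $\tau=\alpha$. Let $\Gg$ be the union of the intervals $[t_1,\tau)$ over all regular cycles, and set $p_t:=\langle\1_{\Gg^c}\rangle_t$.

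At most $1+2t/T$ regular cycles meet $[0,t]$, and the score falls by at most $T/R+1$ on each interval of $\Gg$. Taking expectations in \eqref{eq:score},
\begin{equation}\label{eq:I}
\langle\1_\Gg e^0\rangle_t\ge D_u(1-p_t)+\langle\1_\Gg e^u\rangle_t-C/R+o(1).
\end{equation}

\medskip
\emph{Step 6: the cost after the alarm.} Let $D':=\EE[\|KZ_R\|^2\wedge R]$, so that $D-C/R\le D'\le D$. In a regular cycle, define the following function of the paths $(X,v)$:
\[
\Xi:=\int_0^L\1_{\{\alpha\le t-R\}}\big(e^0_t\wedge R-D'\big)\D t,\qquad |\Xi|\le CRT .
\]
Suppose first that the control uses only the reports, $\iota$ and an independent randomisation. On $\{\alpha\le t-R\}$ all reports after $t-R$ are blank. So $v_t-u_0(X_t)$ is the sum of a vector determined at time $t-R$ and an independent copy of $-KZ_R$. By Anderson's inequality \cite{And}, shifting a centred Gaussian vector cannot decrease the expectation of $\|\cdot\|^2\wedge R$. Hence $\EE\,\Xi\ge0$ for such controls. By Theorem~\ref{th:imit}(b), the actual control satisfies $\EE\,\Xi\ge-C(R/T)\Ee$.

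Within the cycle, $\Gg^c$ consists of the times $t\ge\alpha+R$ and of a set of length at most $t_1+R+L\1_{\{\tau<\alpha\}}$. Using \eqref{eq:acc} and $e^0\ge0$, we get
\[
\EE\int_0^L\1_{\Gg^c}(e^0-D')\,\D t\ge-CR-C(R/T)\Ee .
\]
Returning to calendar time, \eqref{eq:lyap} gives $\EE|X_t|^2\le C+C\int_0^te^{-c_1(t-s)}\EE e^0_s\,\D s$ for some $c_1>0$, also conditionally on the jump times. Regular cycles start at least one time unit apart, and $|v|^2\le C(1+|X|^2+e^0)$. The expected sum of $\Ee$ over the regular cycles contained in $[0,t]$ is therefore at most $C(1+t)(1+\langle e^0\rangle_t)$. At all other times we use $e^0-D'\ge-D$. With \eqref{eq:upper}, this yields
\begin{equation}\label{eq:II}
\langle\1_{\Gg^c}e^0\rangle_t\ge Dp_t-C/R+o(1).
\end{equation}

\medskip
\emph{Step 7: conclusion.} Adding \eqref{eq:I} and \eqref{eq:II} and comparing with \eqref{eq:upper},
\[
(D-D_u)p_t+\langle\1_\Gg e^u\rangle_t\le C/R+o(1).
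\]
Since $D_u<D$, both $p_t$ and $\langle\1_\Gg e^u\rangle_t$ are at most $C/R+o(1)$. Subtracting \eqref{eq:I} from \eqref{eq:upper} gives the same bound for $\langle\1_{\Gg^c}e^0\rangle_t$.

It remains to bound $e^u\le C(1+e^0+|X|^2)$ on $\Gg^c$. By \eqref{eq:adm}, $\langle\mathcal L^v\Psi(X)\rangle_t=o(1)$. Since $|X|\le R+1$ on $\Gg$, It\^o's formula on each of its intervals gives $|\langle\1_\Gg\mathcal L^v\Psi(X)\rangle_t|\le CR^2/T+o(1)$. Hence, by \eqref{eq:lyap},
\[
\langle\1_{\Gg^c}|X|^2\rangle_t\le C\langle\1_{\Gg^c}(1+e^0)\rangle_t+CR^2/T+o(1)\le C/R+o(1).
\]
Thus $\limsup_t\langle e^u\rangle_t\le C/R$.
\end{proof}

\begin{remark}\label{rem:affine}
If $u$ is affine and $Y$ is its closed-loop diffusion started at $x_0$ and driven by $W$, then $X-Y$ solves a stable linear equation with input $v-u(X)$. So $\langle|X-Y|^2\rangle_t\le C\langle e^u\rangle_t$. When $u$ is implemented, the long-run average of any quadratic function of $(X,v)$ therefore approaches its stationary value under $u$.
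\end{remark}

\begin{remark}
Both the secrecy and the offset matter. If the Receiver observes $\theta$, the model is conditionally Gaussian and the filtering error covariance does not depend on the control \cite[Chapter 12]{LS}. Applying $u_0$ to the filter is then a best response, and the mean of $X$ is the same as under full information. If instead $c\equiv0$ and $x_0,c_{\rm x},F_1,C_1$ vanish, changing the signs of $(W,B,v)$ maps $\varepsilon$-best responses to $\varepsilon$-best responses. No affine feedback with a nonzero stationary mean can then be implemented.
\end{remark}

\subsection{The Sender's problem}

Let $g$ be a convex polynomial of degree at most two in $(x,v)$. We evaluate an information structure by its worst case,
\[
\lim_{\varepsilon\downarrow0}\ \sup\{J^{\rm S}(v):v\text{ is an }\varepsilon\text{-best response}\}.
\]
For $\lambda\ge0$, the quadratic part of $f+\lambda g$ dominates $\|v\|^2$, and $A_{\rm x}$ is stable. So \eqref{eq:square} holds for $f+\lambda g$ with some $V_\lambda$, $\zeta_\lambda$ and a stabilising affine $u_\lambda$, all continuous in $\lambda$.

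\begin{corollary}\label{cor:value}
Let Assumption~\ref{ass} hold, with $D>0$ and $g$ convex quadratic. The infimum of the Sender's cost over Markov devices equals its infimum over all information structures. Both are equal to
\[
\mathcal V:=\sup_{\lambda>0}\frac{\zeta_\lambda-\zeta_0-D}{\lambda}.
\]
\end{corollary}

\begin{proof}
Every control satisfies $J^{\rm R}+\lambda J^{\rm S}\ge\zeta_\lambda$, and every $\varepsilon$-best response satisfies $J^{\rm R}\le\zeta_0+D+\varepsilon$. So no information structure has a cost below $\mathcal V$.

Let $g_\lambda$ be the stationary mean of $g$ under $u_\lambda$. By Theorem~\ref{th:impl} and Remark~\ref{rem:affine}, Markov devices approach the cost $g_\lambda$ whenever $D_{u_\lambda}<D$. Since $\zeta_\lambda=\zeta_0+D_{u_\lambda}+\lambda g_\lambda$, we have
\[
g_\lambda\le\mathcal V+\frac{D-D_{u_\lambda}}\lambda .
\]
The map $\lambda\mapsto D_{u_\lambda}$ is continuous and vanishes at $0$. If it reaches $D$, let $\lambda$ increase to the first point where it does. Otherwise let $\lambda\to\infty$. In both cases the last term tends to zero.
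\end{proof}

\section{Application results}\label{sec:res}

We return to the model of Section~\ref{sec:app}, which satisfies Assumption~\ref{ass}. Put
\[
\rho:=\bar\sigma-\frac{\underline\sigma^2}{\bar\sigma}=\frac{\beta-\kappa}{\beta\sqrt{2\kappa}}>0 .
\]

\begin{proposition}
Markov devices implement the affine feedback with stationary law $\mathcal N(m,\varsigma^2)$ if
\begin{equation}\label{eq:region}
(m-m_\infty)^2+\Big(\varsigma-\frac{\underline\sigma^2}{\varsigma}\Big)^2<\rho^2 .
\end{equation}
No class of information structures implements it if the reverse strict inequality holds. For the cost \eqref{eq:prod} with $k\ge0$, the producer's value is the minimum of
\[
k\big((m-m_\infty)^2+\varsigma^2\big)+k'(m-m_\infty)
\]
over the closure of the region \eqref{eq:region}.
\end{proposition}

\begin{proof}
The closed-loop drift is $-\beta(x-m_\infty)$ under $u_0$, and $-(x-m)/(2\varsigma^2)$ under the feedback $u$ in the statement. As $\beta=1/(2\underline\sigma^2)$ and $\|y\|^2=y^2/(2\gamma)$,
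\[
D_u=\frac{\beta^2}{2\gamma}\Big[(m-m_\infty)^2+\Big(\varsigma-\frac{\underline\sigma^2}\varsigma\Big)^2\Big],\qquad D=\frac{(\beta-\kappa)^2\bar\sigma^2}{2\gamma}=\frac{\beta^2}{2\gamma}\rho^2 .
\]
Theorem~\ref{th:impl} gives the first two claims. By Remark~\ref{rem:affine}, the producer can approach the cost of each point of the region. By the proof of Corollary~\ref{cor:value}, the feedbacks $u_\lambda$ whose laws lie in the region approach her value.
\end{proof}

Two cases show the contrast with constant meters. When $k=0$, constant meters are worthless. A secretly calibrated meter keeps the standard deviation near $\underline\sigma$, shifts average consumption by almost $\rho$ in the direction the producer prefers, and saves her almost $|k'|\rho$.

When $k'=0$ and $k>0$, the producer leaves the mean unchanged and brings the standard deviation close to $\underline\sigma^2/\bar\sigma$. The best ratio to the uninformed standard deviation is then $(\underline\sigma/\bar\sigma)^2$, the square of the ratio achieved by perfect information.

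With the figures $\bar\sigma=85$ and $\underline\sigma=44$ used in \cite[Section 4.1]{ABCC}, these limits are a shift of about $62$ and a standard deviation of about $23$. In both cases the consumer's cost approaches $\zeta_0+D$. He is almost always well informed, but gains almost nothing from the meter.

\section{Conclusion}\label{sec:conc}

A device that is affine, keeps no record of the state and never reacts to it can approximately imitate any finite disclosure protocol, provided its calibration is random and secret. In the stable linear-quadratic model with free devices, this makes exogenous Markov switching as valuable to a convex quadratic Sender as any information structure. A rule meant to keep meters neutral should therefore require that their current calibration be disclosed.

Our results are about what is possible in the limit. We have not tried to make the number of states or the gains small, and we have not treated the boundary case $D_u=D$. The incentive argument also uses the absence of discounting, although the imitation theorem does not. The trade-off between the Sender's value and the size, power or randomness of her device remains open, as does the mean-field version of the game.

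\end{document}
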